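\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Learning Linear-Quadratic Regulators with $\sqrt{T}$ Regret:\\
A Short Primal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Cohen, Koren and Mansour
that their efficient algorithm OSLO learns a Linear-Quadratic Regulator with
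$\widetilde O(\sqrt T)$ regret. The proof applies to the unmodified algorithm
and recovers the stated dependence on every parameter. It needs no duality,
no perturbation bounds for Riccati equations, and no sequential strong
stability.
\end{abstract}

\section{Introduction}

In adaptive Linear-Quadratic (LQ) control, a learner steers a noisy linear
system whose matrices it does not know, and pays a quadratic cost in every
round. \citet{AS11} showed that regret of order $\sqrt T$ is attainable, and
\citet{CKM19} attained it in polynomial time. Their algorithm, OSLO, reads
its policies off a relaxed semidefinite program (SDP) for the steady-state
covariance of the system.

The original analysis goes through the dual of this SDP. Complementary
slackness and a rank argument produce an approximate Riccati equation. Its
solutions are shown to be close to the true Riccati solution, and hence to
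one another. This makes the policies ``sequentially strongly stable,'' which
in turn bounds the states. The regret is then split into four sums, each with
its own estimate.

We replace the control-theoretic part of this argument by one inequality,
used twice. Let $X$ be the state block of the primal solution, and let $M$ be
the true closed-loop matrix of the resulting policy. The SDP constraint
implies $X\succeq MXM^\top+vI$, where $v$ is slightly smaller than the noise
variance. Equivalently,
\[
  v\Tr Y\le X\bullet(Y-M^\top YM)\qquad\text{for all }Y\succeq0 .
\]
Taking $Y$ to be the optimal cost-to-go matrix shows that this fixed matrix
is a Lyapunov function for every policy that OSLO plays. Consecutive policies
therefore never have to be compared. Taking $Y$ to be the policy's own
cost-to-go matrix, for the cost minus an exploration bonus, shows that the
policy is no worse than optimal once the bonus is deducted. The total bonus
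in an epoch is bounded directly by the rule that ends the epoch. The
probabilistic estimates come from two Gaussian integrals, and are proved in
full.

\subsection{Related work}

Later proofs of efficient $\sqrt T$ regret that we know of concern other
algorithms, and several improve on OSLO in the dimension dependence or the
prior knowledge required. \citet{MTR19} and \citet{SF20} analyze certainty
equivalence with injected noise, by developing perturbation bounds for the
Riccati equation. \citet{AL20} prove strong duality for a Lagrangian
relaxation. \citet{CL24} obtain anytime variants of OSLO from the primal and
dual SDPs, and weaken sequential stability by a dwell-time rule.

Two recent papers are the closest to ours. \citet{HJA26} also avoid the dual
SDP, in a constrained version of the problem. Their algorithm delays its data
and moves slowly between SDP solutions, so that the analysis can track the
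conditional covariance of the state. \citet{BLT26} subtract from the cost a
bonus of the form we use, as part of their algorithm. They obtain stability
by confining the policies to a neighborhood of a nominal controller and
imposing a minimum epoch length. Our proof needs none of these devices, and
the bonus appears only in the analysis.

Several ingredients are borrowed. From \citet{CKM19} we keep the induction on
rounds, the telescoping of cost-to-go functions \citep[see also][]{AS11}, and
the perturbation inequality of Lemma~\ref{lem:perturb}, which we prove anew.
The Schur complement step is from \citet{CHK18}. Common Lyapunov functions
are used for certainty equivalence by \citet{SF20} and \citet{JP22}, and
\citet{AL20} derive stability from optimism by a Lyapunov argument. The
matrix $G$ in Section~\ref{sec:sdp} is the one in the cost-difference
identity of \citet{FGKM18}. The confidence bound is the method of mixtures,
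as in \citet{APS11}, and the noise bounds use a standard computation for
Gaussian quadratic forms \citep[e.g.,][]{HKZ12}. Our contribution is the
direct derivation of Lemma~\ref{lem:sdp} from the primal constraint, and the
short analysis that results.

\section{Preliminaries}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms,
$\norm{\cdot}_{\mathsf F}$ for the Frobenius norm,
$X\bullet Y=\Tr(X^\top Y)$, and $\norm{x}_P^2=x^\top Px$ for $P\succeq0$.
Recall that $X\bullet Y\ge0$ whenever $X,Y\succeq0$.

\subsection{Problem Setting and Background}

In round $t$ the learner sees a state $x_t\in\R^d$ and picks an action
$u_t\in\R^k$. The first state $x_1$ is fixed. With $n=d+k$ and
$z_t=\binom{x_t}{u_t}\in\R^n$, the dynamics and costs are
\[
  x_{t+1}=\Theta_\star z_t+w_t,\qquad c_t=\norm{z_t}_C^2 .
\]
The matrix $\Theta_\star=(A_\star\ B_\star)$ is unknown, $C=\diag(Q,R)$ is
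known, and the $w_t\sim\mathcal N(0,\sigma^2I)$ are independent. The regret
is $R_T=\sum_{t=1}^T(c_t-J^\star)$, where $J^\star$ is the optimal
steady-state cost. As in \citet{CKM19}, the system is controllable and the
learner knows $\sigma$ and positive constants $\alpha_0,\vartheta,\nu$ with
\[
  C\succeq\alpha_0I,\qquad\norm{\Theta_\star}\le\vartheta,\qquad
  J^\star\le\nu .
\]

We use the following textbook facts about known systems \citep{Ber05}. There
is a matrix $P^\star\succeq Q$ with $J^\star=\sigma^2\Tr P^\star$ such that
every $K\in\R^{k\times d}$ satisfies the Bellman inequality
\begin{equation}\label{eq:bellman}
  P^\star\preceq L^\top CL+M^\top P^\star M,
  \qquad\text{where }L=\binom{I}{K},\quad M=\Theta_\star L .
\end{equation}
Under the optimal policy, $z_t$ has a stationary covariance
$\Sigma^\star\succeq0$, and
\begin{equation}\label{eq:stationary}
  \Sigma^\star_{xx}=\Theta_\star\Sigma^\star\Theta_\star^\top+\sigma^2I,
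  \qquad C\bullet\Sigma^\star=J^\star .
\end{equation}
Here and below, the subscripts $x$ and $u$ select the state and action blocks.
We abbreviate
\[
  p=\Tr P^\star=\frac{J^\star}{\sigma^2},\qquad
  r=\frac{\nu}{\alpha_0\sigma^2},
\]
so that $P^\star\preceq pI$ and $\alpha_0\le p\le r\alpha_0$. In particular,
$r\ge1$.

\subsection{Gaussian Noise}

A sequence is \emph{predictable} if its $t$-th term is a measurable function
of $w_1,\dots,w_{t-1}$. The next lemma is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Let $\delta\in(0,1)$, and let $m_t\in\R^d$ and $P_t\succeq0$ be predictable
with $\sigma^2\Tr P_t\le\nu$. Put
$\xi_t=\norm{m_t+w_t}_{P_t}^2-\norm{m_t}_{P_t}^2-\sigma^2\Tr P_t$.
Each of the following holds with probability at least $1-\delta/3$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\norm{w_t}_{P_t}^2\le4\nu\log(5T/\delta)$ for all $t\le T$;
\item $\sum_{t=1}^T\xi_t\le5\nu\sqrt T\log(3/\delta)
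      +T^{-1/2}\sum_{t=1}^T\norm{m_t}_{P_t}^2$.
\end{enumerate}
\end{lemma}

\section{The OSLO Algorithm}

The algorithm of \citet{CKM19} takes an initial estimate $\Theta_0$ and
parameters $\lambda,\beta>0$, and sets $\mu=5\vartheta\sqrt T$. For every
round $t$, define
\[
  V_t=\lambda I+\frac1\beta\sum_{s<t}z_sz_s^\top,\qquad
  \ell_t(\Theta)=\lambda\norm{\Theta-\Theta_0}_{\mathsf F}^2
  +\frac1\beta\sum_{s<t}\norm{x_{s+1}-\Theta z_s}^2,
\]
and let $\Theta_t$ be the minimizer of $\ell_t$. The relaxed SDP of round $t$,
over symmetric $n\times n$ matrices, is
\begin{equation}\label{eq:sdp}
\begin{aligned}
  &\text{minimize}&&C\bullet\Sigma\\
  &\text{subject to}&&\Sigma_{xx}\succeq\Theta_t\Sigma\Theta_t^\top
     +\sigma^2I-\mu(\Sigma\bullet V_t^{-1})I,\qquad\Sigma\succeq0 .
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{OSLO \citep{CKM19}}\label{alg:oslo}
\begin{algorithmic}[1]
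\FOR{$t=1,\dots,T$}
  \STATE observe $x_t$.
  \IF{$t=1$ or $\det V_t>2\det V_\tau$}
    \STATE begin an epoch: $\tau\leftarrow t$.
    \STATE solve \eqref{eq:sdp} for $\Sigma$, and let
           $K\leftarrow\Sigma_{ux}\Sigma_{xx}^{-1}$.
  \ENDIF
  \STATE play $u_t=Kx_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties between solutions are broken by any measurable rule. So that the process
is always defined, let $K=0$ if the SDP is infeasible or $\Sigma_{xx}$ is
singular. We will see that with high probability this never happens.

\section{Analysis}

We prove the regret bound for a range of parameters that contains the
original choice.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. Suppose that
$\norm{\Theta_0-\Theta_\star}_{\mathsf F}^2\le1/(4\lambda)$ and
\begin{equation}\label{eq:params}
  \mu\ge\max\Big\{5,\frac{\norm{x_1}^2}{\sigma^2}\Big\},\qquad
  6r^2\mu\le\lambda\le T,\qquad
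  \beta\ge\sigma^2(256r^3+2dn)\log\frac{5T}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:oslo} takes
polynomial time per round and
\[
  R_T\le25\,\nu\vartheta n\,\frac{\beta}{\sigma^2}\sqrt T\log_2T
        +5\nu\sqrt T\log\frac3\delta .
\]
\end{theorem}

\begin{corollary}[Theorem 4 of \citealp{CKM19}]\label{cor:ckm}
Run Algorithm~\ref{alg:oslo} with
\[
  \lambda=\frac{2^{11}\nu^5\vartheta\sqrt T}{\alpha_0^5\sigma^{10}},\qquad
  \beta=\frac{2^{18}\nu^4n^2}{\alpha_0^4\sigma^6}\log\frac T\delta,\qquad
  \norm{\Theta_0-\Theta_\star}_{\mathsf F}^2\le\frac1{4\lambda},
\]
and let
$T\ge\max\{2^{22}r^{10}\vartheta^2,\ \vartheta^{-2}(1+\norm{x_1}^2/\sigma^2)^2\}$.%
\footnote{The original statement does not list $\vartheta^{-1}$ among the
arguments of its polynomial lower bound on $T$, but its proof assumes
$T\ge\vartheta^{-2}(1+\norm{x_1}^2)^2$. Some condition of this kind is needed.
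For $d=k=1$, $C=I$ and small enough $\vartheta\sqrt T$, the estimate
$\Theta_0=(2\ \ 0)$ is admissible, and the solution of the first SDP has
$\Sigma_{xx}=0$.}
Then, with probability at least $1-\delta$, the time per round is polynomial
and
\[
  R_T=O\bigg(\frac{\nu^5n^3\vartheta}{\alpha_0^4\sigma^8}
  \sqrt{T\log^4\frac T\delta}+\nu\sqrt{T\log^3\frac T\delta}\bigg).
\]
\end{corollary}

\begin{proof}
Here $\lambda=2^{11}r^5\vartheta\sqrt T\ge6r^2\mu$ and
$\beta=2^{18}r^4n^2\sigma^2\log(T/\delta)$. The bound on $T$ gives
$\lambda\le T$ and the condition on $\mu$. Then $T\ge30$, so
$\log(5T/\delta)\le2\log(T/\delta)$ and the condition on $\beta$ holds.
Now substitute $\beta$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The smallest $\lambda$ and $\beta$ allowed by \eqref{eq:params} give a little
more than the corollary. The squared initial error may be larger by a factor
of order $r^3$, and the factor $r^4n^3$ in the leading term becomes
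$n(r^3+dn)$.
\end{remark}

From now on we assume the hypotheses of Theorem~\ref{thm:main}. They imply
$5\le\mu\le\lambda\le T$ and $\lambda\ge30$. This section proves the regret
bound, with the SDP lemma deferred to Section~\ref{sec:sdp} and the two
Gaussian computations to the appendix. The running time is treated in
Section~\ref{sec:time}.

\subsection{Parameter estimation}

Let $\Delta_t=\Theta_t-\Theta_\star$. Call round $t$ \emph{good} if
\[
  \norm{V_t}\le3T\qquad\text{and}\qquad\Tr(\Delta_tV_t\Delta_t^\top)\le1 .
\]
The usual least-squares confidence bound, proved in
Appendix~\ref{app:estimation}, says that only the first condition has to be
checked.

\begin{lemma}\label{lem:estimation}
With probability at least $1-\delta/3$, every round $t$ with
$\norm{V_t}\le3T$ is good.
\end{lemma}

\subsection{Policies from the relaxed SDP}

The next lemma is deterministic, and is all we need to know about the
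policies. Part (i) will bound the states and part (ii) the regret.

\begin{lemma}\label{lem:sdp}
Suppose that an epoch begins at a good round $\tau$. Then the SDP has a
solution, and $\Sigma_{xx}\succ0$. For the resulting policy $K$ there is a
matrix $P\succeq0$ with $\Tr P\le p$, determined by $K$ and $V_\tau$, such
that for all $x\in\R^d$ and $z=\binom{x}{Kx}$,
\begin{enumerate}[label=(\roman*)]
\item $\norm{x}_{P^\star}^2-\norm{\Theta_\star z}_{P^\star}^2
       \ge\frac12\alpha_0\norm z^2$;
\item $\norm{x}_{P}^2-\norm{\Theta_\star z}_{P}^2
       =\norm z_C^2-2p\mu\norm z_{V_\tau^{-1}}^2\ge0$.
\end{enumerate}
\end{lemma}

Since $\alpha_0\norm z^2\ge\norm x_{P^\star}^2/r$, part (i) makes all these
policies contractions in the same norm:
\begin{equation}\label{eq:contract}
  \norm{\Theta_\star z}_{P^\star}\le q\norm x_{P^\star},\qquad
  q=1-\frac1{4r}.
\end{equation}

\subsection{Boundedness of states}

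\begin{lemma}\label{lem:states}
With probability at least $1-2\delta/3$, all rounds $t\le T$ are good, and
\[
  \max_{t\le T}\norm{z_t}^2\le\mu\beta,\qquad
  \sum_{t\le T}\norm{z_t}^2\le2\beta T .
\]
\end{lemma}

\begin{proof}
Assume the events of Lemma~\ref{lem:estimation} and of
Lemma~\ref{lem:noise}(a) with $P_t=P^\star$. Thus
$\norm{w_t}_{P^\star}\le\omega$, where $\omega^2=4\nu\log(5T/\delta)$.
Round $1$ is good because $\lambda\le T$. Suppose that rounds $1,\dots,t$ are
good, where $t\le T$. For $s\le t$, \eqref{eq:contract} gives
$\norm{x_{s+1}}_{P^\star}\le q\norm{x_s}_{P^\star}+\omega$, and hence
$\norm{x_s}_{P^\star}\le q^{s-1}\norm{x_1}_{P^\star}+4r\omega$.
By Lemma~\ref{lem:sdp}(i) and \eqref{eq:params},
\[
  \norm{z_s}^2\le\frac2{\alpha_0}\norm{x_s}_{P^\star}^2
  \le4rq^{s-1}\norm{x_1}^2+\frac{64r^2\omega^2}{\alpha_0}
  \le4rq^{s-1}\norm{x_1}^2+\beta .
\]
The geometric terms add up to at most
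$16r^2\norm{x_1}^2\le16r^2\sigma^2\mu\le\mu\beta/2$. As $5\le\mu\le T$, both
claimed bounds hold for the first $t$ rounds. Then
$\norm{V_{t+1}}\le\lambda+2T\le3T$, so round $t+1$ is good.
\end{proof}

\subsection{Regret analysis}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:main}]
Let $P_t$ be the matrix of Lemma~\ref{lem:sdp} for the epoch containing $t$,
or $0$ if that epoch did not begin at a good round. Let
$m_t=\Theta_\star z_t$. Both sequences are predictable, and
$\sigma^2\Tr P_t\le J^\star\le\nu$. With probability at least $1-\delta$ the
conclusions of Lemma~\ref{lem:noise}(b) and Lemma~\ref{lem:states} both hold;
assume that they do.

Consider an epoch consisting of rounds $\tau,\dots,\tau'$, with matrix $P$.
In each of these rounds, Lemma~\ref{lem:sdp}(ii) and $x_{t+1}=m_t+w_t$ give
\begin{equation}\label{eq:round}
  c_t=\sigma^2\Tr P+\xi_t+\norm{x_t}_P^2-\norm{x_{t+1}}_P^2
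      +2p\mu\norm{z_t}_{V_\tau^{-1}}^2 .
\end{equation}
The epoch rule ensures $\det V_{\tau'}\le2\det V_\tau$. So, with
$D=V_\tau^{-1/2}(V_{\tau'}-V_\tau)V_\tau^{-1/2}\succeq0$,
\[
  \sum_{t=\tau}^{\tau'-1}\norm{z_t}_{V_\tau^{-1}}^2
  =\beta\Tr D\le\beta\big(\det(I+D)-1\big)\le\beta .
\]
The last round adds at most $\norm{z_{\tau'}}^2/\lambda\le\beta$ to this sum.
Summing \eqref{eq:round} over the epoch yields
\[
  \sum_{t=\tau}^{\tau'}(c_t-J^\star-\xi_t)
  \le\norm{x_\tau}_P^2+4p\mu\beta\le5p\mu\beta .
\]
The determinant starts at $\lambda^n$, at least doubles with each new epoch,
and stays below $(3T)^n$. The number of epochs is therefore at most
$1+n\log_2(3T/\lambda)\le n\log_2T-1$.

It remains to bound $\sum_t\xi_t$. We have
$\norm{m_t}_{P_t}^2\le p\vartheta^2\norm{z_t}^2$, and Lemma~\ref{lem:sdp}(ii)
gives $\norm{m_t}_{P_t}^2\le\norm{x_t}_{P_t}^2\le p\norm{z_t}^2$. Hence
$\norm{m_t}_{P_t}^2\le p\vartheta\norm{z_t}^2$, and the last term in
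Lemma~\ref{lem:noise}(b) is at most $2p\vartheta\beta\sqrt T\le p\mu\beta$.
Altogether,
\[
  R_T\le5p\mu\beta\,n\log_2T+5\nu\sqrt T\log\frac3\delta .
\]
Finally, substitute $p\le\nu/\sigma^2$ and $\mu=5\vartheta\sqrt T$.
\end{proof}

\section{The relaxed SDP}\label{sec:sdp}

Fix a good round $\tau$, and write $\Theta,\Delta,V$ for
$\Theta_\tau,\Delta_\tau,V_\tau$. We first check that the slack in
\eqref{eq:sdp} covers the estimation error.

\begin{lemma}\label{lem:perturb}
For every $\Sigma\succeq0$,
$\ \norm{\Theta\Sigma\Theta^\top-\Theta_\star\Sigma\Theta_\star^\top}
\le0.9\,\mu\,(\Sigma\bullet V^{-1})$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to treat $\Sigma=zz^\top$. As the round
is good, $\norm{\Delta z}\le\norm z_{V^{-1}}$ and
$\norm{\Theta_\star z}\le\vartheta\sqrt{3T}\,\norm z_{V^{-1}}$. The left-hand
side is thus at most
\[
  \norm{\Delta z}^2+2\norm{\Delta z}\norm{\Theta_\star z}
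  \le\big(1+2\vartheta\sqrt{3T}\big)\norm z_{V^{-1}}^2
  \le\frac{1+2\sqrt3}{5}\,\mu\norm z_{V^{-1}}^2 ,
\]
and $1+2\sqrt3<4.5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sdp}}\label{sec:sdpproof}

By \eqref{eq:stationary} and Lemma~\ref{lem:perturb}, $\Sigma^\star$ is
feasible for \eqref{eq:sdp}. Since $C\succ0$, the minimum is attained, and it
is at most $J^\star$. In the rest of the proof, $\Sigma$ may be \emph{any}
feasible matrix with $C\bullet\Sigma\le J^\star$. Put
\[
  X=\Sigma_{xx},\qquad b=2\mu\,(\Sigma\bullet V^{-1}),\qquad v=\sigma^2-b .
\]
From $\Tr\Sigma\le\nu/\alpha_0=r\sigma^2$ and $V\succeq6r^2\mu I$ we get
$b\le\sigma^2/(3r)$. Hence
\begin{equation}\label{eq:small}
  v\ge\tfrac23\sigma^2,\qquad
  pb\le\tfrac13\alpha_0\sigma^2\le\tfrac12\alpha_0v .
\end{equation}
Feasibility and Lemma~\ref{lem:perturb} give
$X\succeq\Theta_\star\Sigma\Theta_\star^\top+vI\succeq vI$, so
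$K=\Sigma_{ux}X^{-1}$ is defined. Let $L=\binom IK$ and $M=\Theta_\star L$.
By the Schur complement criterion,
\[
  \Sigma-LXL^\top=\diag\big(0,\ \Sigma_{uu}-\Sigma_{ux}X^{-1}\Sigma_{xu}\big)
  \succeq0 .
\]
Therefore $X\succeq MXM^\top+vI$, and so
\begin{equation}\label{eq:key}
  v\Tr Y\le X\bullet(Y-M^\top YM)\qquad\text{for all }Y\succeq0 .
\end{equation}

\paragraph{Part (i).}
The matrix $G=L^\top CL-(P^\star-M^\top P^\star M)$ is positive semidefinite
by \eqref{eq:bellman}. Using $X\succeq vI$, then $LXL^\top\preceq\Sigma$ and
\eqref{eq:key} with $Y=P^\star$, and finally \eqref{eq:small},
\[
  v\Tr G\le X\bullet G\le C\bullet\Sigma-vp\le(\sigma^2-v)p=pb
  \le\tfrac12\alpha_0v .
\]
Thus $G\preceq\frac12\alpha_0I$. For $z=Lx$ we conclude that
\[
  \norm x_{P^\star}^2-\norm{\Theta_\star z}_{P^\star}^2
  =\norm z_C^2-\norm x_G^2\ge\tfrac12\alpha_0\norm z^2 .
\]

\paragraph{Part (ii).}
Let $\widetilde C=C-2p\mu V^{-1}$. It is positive semidefinite, because
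$2p\mu/\lambda\le\alpha_0/3$. By \eqref{eq:contract}, which follows from
part (i), the series
\[
  P=\sum_{j\ge0}(M^j)^\top L^\top\widetilde CL\,M^j\succeq0
\]
converges. It satisfies $P-M^\top PM=L^\top\widetilde CL\succeq0$, which is
the relation claimed in (ii). To bound the trace, apply \eqref{eq:key} with
$Y=P$:
\[
  v\Tr P\le X\bullet L^\top\widetilde CL\le\widetilde C\bullet\Sigma
  =C\bullet\Sigma-pb\le p\sigma^2-pb=vp .
\]
Hence $\Tr P\le p$. \qed

\subsection{Running time}\label{sec:time}

Each round consists of linear algebra in dimension $n$ and at most one SDP
with an $n\times n$ variable. This gives the running time claim in the sense
of \citet{CKM19}, who treat SDP solutions as exact.

The proof also tolerates approximate solutions. Write the main constraint of
\eqref{eq:sdp} as $\mathcal A(\Sigma)\succeq\sigma^2I$, with $\mathcal A$
linear. At a good round $\Sigma^\star\bullet V^{-1}\ge\sigma^2/(3T)$, so
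Lemma~\ref{lem:perturb} gives
\[
  \mathcal A(\Sigma^\star)
  \succeq\big(\sigma^2+0.1\,\mu\,\Sigma^\star\bullet V^{-1}\big)I
  \succeq\Big(1+\frac1{6T}\Big)\sigma^2I .
\]
Scaling $\Sigma^\star$ down shows that the optimal value is at most
$J^\star-\alpha_0\sigma^2/(7T)$. Any feasible point within
$\alpha_0\sigma^2/(7T)$ of optimal therefore has $C\bullet\Sigma\le J^\star$,
which is all that Section~\ref{sec:sdpproof} uses.

Moreover, $\norm{\mathcal A(E)}\le h\norm E$ with $h=1+(\vartheta+1)^2+n$.
So the feasible matrices of trace at most $3\nu/\alpha_0$ include the optimum
and all $2\Sigma^\star+E$ with $0\preceq E\preceq(\sigma^2/h)I$. They form a
convex body whose ratio of outer to inner radius is polynomial in
$n,r,\vartheta$. On such a body, the ellipsoid method \citep{GLS88} reaches
the required accuracy in a number of steps polynomial in $n$ and the
logarithms of $T$, $r$, $h$ and $\norm C/\alpha_0$.

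\appendix

\section{Concentration inequalities}

Both proofs use Ville's inequality: a nonnegative supermartingale that starts
at a constant $Z>0$ ever exceeds $Z/\delta'$ with probability at most
$\delta'$.

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

For $g\sim\mathcal N(0,1)$, $0\le a\le1/4$ and $c\in\R$,
\[
  \E\,e^{a(g^2-1)+cg}
  =\frac{e^{-a}}{\sqrt{1-2a}}\exp\Big(\frac{c^2}{2(1-2a)}\Big)
  \le e^{2a^2+c^2}.
\]
Let $0<\eta\le1/(4\nu)$. Condition on $w_1,\dots,w_{t-1}$ and work in an
orthonormal eigenbasis of $P_t$, with eigenvalues $\pi_i$. Apply the bound in
coordinate $i$ with $a=\eta\sigma^2\pi_i$ and $c=2\eta\sigma\pi_im_{t,i}$.
Since $\sigma^2\sum_i\pi_i\le\nu$, this gives
\begin{equation}\label{eq:mgf}
  \E\big[e^{\eta\xi_t}\mid w_1,\dots,w_{t-1}\big]
  \le\exp\big(2\eta^2\nu^2+4\eta^2\nu\norm{m_t}_{P_t}^2\big).
\end{equation}

For (a), take $m_t=0$ and $\eta=1/(4\nu)$ to get
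$\E\exp(\norm{w_t}_{P_t}^2/(4\nu))\le e^{3/8}<5/3$. By Markov's inequality,
each round violates (a) with probability at most $\delta/(3T)$.

For (b), \eqref{eq:mgf} shows that
$\exp\sum_{s\le t}(\eta\xi_s-2\eta^2\nu^2-4\eta^2\nu\norm{m_s}_{P_s}^2)$ is a
supermartingale starting at $1$. So, with probability at least $1-\delta/3$,
\[
  \sum_{t=1}^T\xi_t\le\frac1\eta\log\frac3\delta+2\eta\nu^2T
  +4\eta\nu\sum_{t=1}^T\norm{m_t}_{P_t}^2 .
\]
Take $\eta=1/(4\nu\sqrt T)$ and use $\log(3/\delta)\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:estimation}}\label{app:estimation}

Let $a=\beta/(2\sigma^2)$ and $E_t=\Tr(\Delta_tV_t\Delta_t^\top)$. For a fixed
matrix $\Theta$, consider $\exp(a\ell_t(\Theta_\star)-a\ell_t(\Theta))$. From
round $t$ to round $t+1$ it is multiplied by
\[
  \exp\Big(\frac{\norm{w_t}^2-\norm{w_t-(\Theta-\Theta_\star)z_t}^2}
  {2\sigma^2}\Big),
\]
a ratio of Gaussian densities with conditional mean $1$. It is therefore a
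nonnegative martingale. By Tonelli's theorem, so is its integral over
$\Theta\in\R^{d\times n}$. Because
$\ell_t(\Theta)=\ell_t(\Theta_t)
+\Tr\big((\Theta-\Theta_t)V_t(\Theta-\Theta_t)^\top\big)$,
that integral equals
\[
  (\pi/a)^{dn/2}\,e^{aE_t}\,(\det V_t)^{-d/2}.
\]
By Ville's inequality, with probability at least $1-\delta/3$, for all $t$,
\[
  E_t\le E_1+\frac{\sigma^2}{\beta}
  \Big(d\log\frac{\det V_t}{\det V_1}+2\log\frac3\delta\Big).
\]
Here $E_1=\lambda\norm{\Theta_0-\Theta_\star}_{\mathsf F}^2\le1/4$. If
$\norm{V_t}\le3T$, the ratio of determinants is at most
$(3T/\lambda)^n\le T^n$. Since $dn\ge2$, the bracket is then at most
$dn\log(3T/\delta)\le\beta/(2\sigma^2)$, and so $E_t\le1$. \qed

\end{document}
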